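# Graphon estimation beyond the clustering rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a network with $n$ nodes and average degree $d$, the edge probabilities cannot in general be estimated with relative mean-squared error below $1/d$. We show that the graphon itself can be estimated much faster. We assume that it has Hölder smoothness $\alpha>1$ and that its rows move apart at least linearly in the latent position. This separation condition is open and dense in the $C^1$ topology. For every $d$ above a constant, we determine the minimax rate up to constant factors. It is $1/n$ exactly when $d\gtrsim n^{1/\alpha}$, it is $(d\log n)^{-\alpha}$ when $\log n\le d\le n^{1/\alpha-\epsilon}$, and it is $(\log\log n/\log n)^{2\alpha}$ when $d$ is bounded. A stronger separation condition, also open and dense, removes the restriction on $d$. For separated analytic graphons, the rate $n^{-1+o(1)}$ is attainable when $d\gg\log n$, and no polynomial rate is attainable uniformly when $d\ll\log n$.

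## 1. Introduction

The graphon has become the standard nonparametric description of a large network. Wolfe and Olhede (2013) showed that a Hölder graphon can be estimated from one sparse network by fitting a blockmodel with many groups. For average degree $d\gg\log^3n$, their bound on the mean-squared error is at best about $d^{-1/2}$. Gao, Lu and Zhou (2015) and Klopp, Tsybakov and Verzelen (2017) sharpened the analysis, reaching $\log(d)/d$ for every smoothness $\alpha\ge1$. This *clustering rate* is the cost of assigning nodes to groups, and it is minimax for the matrix of edge probabilities (see also Xu, 2018). It suggests that extra smoothness is of no use, and that at a fixed degree extra nodes are of no use either.

In this article we show that both suggestions fail when the target is the graphon and distinct latent positions have well-separated rows. For this class we find the minimax rate, under the loss of Wolfe and Olhede, for every $\alpha>1$. The gain can be very large. If the graphon is analytic and $d=\log^4 n$, for example, the clustering rate is a power of $1/\log n$, while the rate obtained here is $n^{-1+o(1)}$.

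Our method never estimates the position of a node. It builds a smooth monotone coordinate on the latent space and estimates *polynomials* in that coordinate without bias. These estimates are very noisy at each node, but their errors average out over the network.

Several ingredients have precedents. Bickel, Chen and Levina (2011) estimated moments of iterated degrees by counting trees. Abbe, Li and Sly (2023) combined spectral weights, star counts and polynomial reconstruction to estimate finite-rank graphons consistently at bounded degree. Theirs is the closest earlier method. Unbiased estimating equations for mismeasured covariates are due to Stefanski (1989) and Nakamura (1990), and logarithmic rates for regression with such covariates to Fan and Truong (1993). The scale $(d\log n)^{-1/2}$ occurs for binomial mixtures (Vinayak et al., 2019), and one of our lower bounds uses moment matching, as in Wu and Yang (2016).

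Our separation conditions generalize the assumption of monotone degrees (Bickel and Chen, 2009; Chan and Airoldi, 2014). Related conditions are used to order or identify nodes (Giraud, Issartel and Verzelen, 2023; Janssen, Lin and Smith, 2026; Sogan and Rebafka, 2026).

## 2. Model elicitation

A graphon is a symmetric function $f\ge0$ on $[0,1]^2$ with integral one. Let $\xi_1,\dots,\xi_n$ be independent and uniform on $[0,1]$. Given these, we observe independent edges

$$A_{ij}=A_{ji}\sim\operatorname{Bernoulli}(p_{ij}),\qquad p_{ij}=\rho f(\xi_i,\xi_j),\qquad i<j.$$

Here $\rho=\rho_n$, and we write $d=n\rho$. The mean-squared error of an estimator is

$$\delta^2(\hat f,f)=\inf_\sigma\iint\bigl|f(\sigma(x),\sigma(y))-\hat f(x,y)\bigr|^2\,dx\,dy,$$

where $\sigma$ ranges over measure-preserving bijections of $[0,1]$.

We write $\|\cdot\|_\alpha$ for the Hölder norm. It bounds all derivatives of order less than $\alpha$, and the $(\alpha-\lceil\alpha\rceil+1)$-Hölder constants of those of highest order. The $L^2$ norm of a function is written $\|\cdot\|$. Define

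$$Th(x)=\int f(x,y)h(y)\,dy,\qquad g=T1,\qquad \Gamma_f=\bigl(g,\;Tg,\;T(g^2),\;T(g^3)\bigr).$$

Thus $g$ is the degree function, and $\Gamma_f$ adds three moments of the degrees of a node's neighbours. For $\kappa>0$, we call $f$

- *$\kappa$-separated* if $\|f(x,\cdot)-f(x',\cdot)\|\ge\kappa|x-x'|$ for all $x,x'$;
- *$\kappa$-degree-separated* if $|\Gamma_f(x)-\Gamma_f(x')|\ge\kappa|x-x'|$ for all $x,x'$.

We omit $\kappa$ when its value is immaterial. The classical condition $g'\ge\kappa$ implies degree separation, which implies separation by the Cauchy–Schwarz inequality. The graphon $1+\frac12(2x-1)(2y-1)$ is separated although its degrees are constant. Neither condition restricts the rank of $f$.

**Proposition 2.1 (Separation is typical).** *Among continuously differentiable graphons with the $C^1$ topology, both conditions are open. The strictly positive, degree-separated polynomial graphons are dense.*

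The proof is in Appendix F.

## 3. Main result

The rate is governed by a resolution $\Delta$. Put $\Lambda(t)=t\log(1+t/d)$, and define $\ell$, $\Delta>0$ and $r_n$ by

$$\ell=\log\Bigl\{e+\frac{n}{(1+d)^\alpha}\Bigr\},\qquad \Lambda(\Delta)=\ell,\qquad r_n=\frac1n+\frac1{(1+\Delta)^{2\alpha}}.$$

**Theorem 3.1 (Minimax rate for separated graphons).** *Fix $\alpha>1$, $M,\kappa>0$ and a sequence $\rho_n$.*

1. *Let $f$ range over the graphons with $\|f\|_\alpha\le M$ that are either*

   *(a) $\kappa$-separated, with $d\ge d_0$ for a constant $d_0(\alpha,M,\kappa)$; or*

   *(b) $\kappa$-degree-separated, with $d$ arbitrary.*

   *Then the estimator of Sections 4–6, which uses $(\alpha,M,\kappa,\rho)$, satisfies*
   $$\delta^2(\hat f,f)=O_P(r_n)\quad\text{uniformly in }f.$$

2. *Let $f_0$ be a strictly positive, degree-separated polynomial graphon with $\rho\max f_0\le1/2$, and let $\epsilon>0$. There is $c>0$ such that, for all large $n$,*
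   $$\inf_{\hat f}\ \sup_{\|f-f_0\|_\alpha\le\epsilon}\Pr\{\delta^2(\hat f,f)\ge c\,r_n\}\ge\tfrac18 .$$

Taking $f_0=(1+x+y)/2$ shows that $r_n$ is the minimax rate for both classes whenever $\kappa<1/2$, $M>\|f_0\|_\alpha$ and $\rho\le1/3$. By Proposition 2.1, the lower bound holds around each member of a dense set of graphons. We prove the theorem in Appendix A and evaluate $r_n$ in Section 7.

Knowledge of $\rho$ is inessential, since the upper bound does not use $\iint f=1$. One may compute the edge density $\hat\rho$ on half of the nodes, treat the other half as generated by $\hat\rho$ and $(\rho/\hat\rho)f$, and divide the estimate by its integral. This preserves the rate whenever $r_n\to0$.

Constants $c,C$ may change from line to line. They depend only on the class or, in lower bounds, on $(\alpha,f_0,\epsilon)$. All statements in probability are uniform over the class.

## 4. Latent coordinates via unbiased polynomials

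Choose five disjoint sets of $N=\lfloor n/5\rfloor$ nodes: a pilot set $V$, anchor sets $S,S'$, and target sets $U,U'$. Let $\mathcal G$ be the $\sigma$-field generated by the positions of the nodes in $V$ and the edges among them. We write $(N)_m$ for a falling factorial.

### 4.1. Marking the anchors

Each anchor $j$ receives a mark $W_j\in\mathbb R^J$, computed from its vector $a_j\in\{0,1\}^V$ of edges to the pilot set.

In case (a), take the adjacency matrix of $V$ and delete all edges at nodes of degree above $2MN\rho$. Let the columns of $O$ be orthonormal eigenvectors for the $J$ eigenvalues of largest modulus, where $J$ is a large constant. Put $W_j=O^{\mathsf T}a_j/(\rho\sqrt N)$.

In case (b), let $D_j$ be the number of neighbours of $j$ in $V$. Put $J=4$, and let $W_j$ have entries $(D_j)_m/\{(N)_m\rho^m\}$ for $m=0,1,2,3$.

Given $\mathcal G$, the pairs $(\xi_j,W_j)$ are independent and identically distributed. Define

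$$w(y)=\mathrm E(W_j\mid\xi_j=y,\mathcal G),\qquad \Phi=Tw:[0,1]\to\mathbb R^J .$$

### 4.2. Polynomials in an unobserved coordinate

For $i\in U$ and $j\in S$, put $X_{ij}=A_{ij}W_j/\rho$. Given $\xi_i$ and $\mathcal G$, these $N$ vectors are independent with mean $\Phi(\xi_i)$. Define a linear functional $\mathcal U_i$ on polynomials in $\theta=(\theta^1,\dots,\theta^J)$ of degree at most $N$ by

$$\mathcal U_i(\theta^{a_1}\cdots\theta^{a_m})=\frac1{(N)_m}\sum_{j_1,\dots,j_m\in S\ \text{distinct}}X_{ij_1}^{a_1}\cdots X_{ij_m}^{a_m},\tag{4.1}$$

where superscripts index coordinates. Then $\mathcal U_iH$ is unbiased for $H(\Phi(\xi_i))$. Targets in $U'$ are treated in the same way, using $S'$.

**Theorem 4.1 (Existence of a monotone coordinate).** *Assume the setting of part 1 of Theorem 3.1, and that $\Delta\to\infty$. There is a fixed finite list of polynomials on $\mathbb R^J$, and a rule for selecting a member $G$ from the data, such that the following holds with probability tending to one. The marks satisfy*

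$$\sup_y|w(y)|\le C,\qquad \mathrm E(|W_j|^2\mid\xi_j,\mathcal G)\le C(1+d^{-3}),\tag{4.2}$$

*and $u=G\circ\Phi$ satisfies*

$$|u|<\tfrac12,\qquad |u'|>\tfrac18\qquad\text{on }[0,1].\tag{4.3}$$

The proof is in Appendix B. From now on we condition on $\mathcal G$, assume (4.2), and fix a member $G$ of the list satisfying (4.3). As the list is finite, bounds in probability for each such $G$ also hold for the selected one. Reflecting $[0,1]$ if necessary, we take $u$ to be increasing.

Let $I=u([0,1])$ and $u_i=u(\xi_i)$. Let $\pi$ be the law of $u_i$ and $F$ its distribution function, so that $F=u^{-1}$ on $I$. Then

$$f(x,y)=\tilde f(u(x),u(y)),\qquad\text{where }\tilde f(s,t)=f(F(s),F(t)).$$

By (4.2) and (4.3), the functions $u$, $F|_I$ and $\tilde f|_{I^2}$ have bounded Hölder norms of order $\alpha$. The density of $\pi$ is bounded above and below on $I$.

It remains to estimate $\tilde f$ and $F$. Although $u_i$ is unobserved, the statistic

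$$L_iP=\mathcal U_i(P\circ G)$$

is unbiased for $P(u_i)$ whenever $P$ is a polynomial with $\deg(P\circ G)\le N$.

## 5. Sparse regression on unobserved coordinates

For a small constant $c_0$, let

$$K=\bigl\lfloor c_0\min(\Delta,n^{1/(2\alpha)})\bigr\rfloor .\tag{5.1}$$

If $\Delta\to\infty$, then $K^{-2\alpha}\asymp r_n$. Let $\mathcal P$ be the space of bivariate polynomials of degree at most $K$ in each variable. Define

$$\hat\pi=\frac1N\sum_{i\in U}L_i,\qquad \hat\pi'=\frac1N\sum_{j\in U'}L_j,\qquad \hat\lambda(h)=\frac1{N^2\rho}\sum_{i\in U,\,j\in U'}A_{ij}(L_i\otimes L_j)h .$$

These provide unbiased versions of both sides of the normal equations for regressing $A_{ij}/\rho$ on polynomials in $(u_i,u_j)$.

To stabilize the fit near the unknown endpoints of $I$, put $\nu=\lfloor\alpha\rfloor+1$ and use the penalty

$$[P,h]=K^{-2\nu}\sum_{|\gamma|=\nu}\iint_{[-1,1]^2}\partial^\gamma P\,\partial^\gamma h .$$

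Let $\hat P\in\mathcal P$ solve the linear system

$$(\hat\pi\otimes\hat\pi')(\hat Ph)+[\hat P,h]=\hat\lambda(h)\qquad\text{for all }h\in\mathcal P.\tag{5.2}$$

**Theorem 5.1 (Controlling regression risk).** *In the setting of Section 4, system (5.2) has a unique solution with probability tending to one, and*
$$\|\hat P-\tilde f\|_{L^2(I^2)}=O_P(K^{-\alpha}).$$

The proof, in Appendix C, rests on two facts. First, removing the bias at degree $K$ inflates the noise by a factor $e^{C\Lambda(K)}$, which explains the definition of $\Delta$. Second, the same functionals $L_i$ appear on both sides of (5.2), and their leading errors cancel. This saves a factor of $K$, which is what allows the rate $1/n$.

## 6. From coordinates to smooth graphon estimation

Let $\Pi$ be the orthogonal projection of $L^2[-1,1]$ onto polynomials of degree at most $K$. Since $\langle F,H\rangle=\pi(\int_\cdot^1H)$, we estimate $\Pi F$ by the polynomial $\check F$ of degree at most $K$ satisfying

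$$\langle\check F,H\rangle=\hat\pi\Bigl(\int_\cdot^1H\Bigr)\qquad\text{whenever }\deg H\le K.$$

The function $F$ has corners at the endpoints of $I$, so $\check F$ is not accurate enough. We therefore fit the endpoints too. Let $\mathcal C$ consist of the continuous distribution functions supported on a subinterval of $[-\frac12,\frac12]$ on which they have Hölder norm at most $B$ and derivative at least $1/B$. The constant $B$ is chosen so that $F\in\mathcal C$. Let $\hat F\in\mathcal C$ minimize $\|\Pi\hat F-\check F\|$ to within $1/n$.

**Theorem 6.1 (Controlling the change of coordinates).** *In the setting of Section 4,*
$$\|\hat F-F\|=O_P(K^{-\alpha}),\qquad \|\hat F-F\|_\infty=o_P(K^{-2\alpha/3}).$$

This is proved in Appendix D. To finish the construction, put $b=K^{-2\alpha/3}$. Let $\varphi$ map $[0,1]$ increasingly onto $[b,1-b]$, equal the identity on $[2b,1-2b]$, and be linear on the two remaining pieces. Our estimator is

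$$\hat f(x,y)=\hat P(\hat u(x),\hat u(y)),\qquad \hat u=\hat F^{-1}\circ\varphi,\tag{6.1}$$

symmetrized and truncated to $[0,M]$. If any step is undefined, we set $\hat f=1$.

No search over node partitions is involved. The statistics (4.1) are rescaled coefficients of $\prod_j(1+t\cdot X_{ij})$, a polynomial in $J$ variables. The problem defining $\hat F$ is convex once its two endpoints are fixed.

## 7. Rates of convergence

Solving for $\Delta$ in Theorem 3.1 gives three regimes.

1. *Dense and moderately sparse networks.* If $d\ge n^{1/\alpha}$, then $r_n\asymp1/n$. Conversely, $nr_n\to\infty$ if $d=o(n^{1/\alpha})$.
2. *Sparse networks.* If $\log n\le d\le n^{1/\alpha}$, then $r_n\asymp\{d\log(e+n/d^\alpha)\}^{-\alpha}$.
3. *Networks below the connectivity scale.* If $1/n\le d\le\log n$, then
$$r_n\asymp\Bigl\{\frac{\log(e\,d^{-1}\log n)}{\log n}\Bigr\}^{2\alpha}.$$

In particular, uniformly consistent estimation over the degree-separated class is possible exactly when $d\ge n^{-o(1)}$. This includes networks in which almost every node is isolated.

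The edge probabilities of the same graphons cannot be estimated so quickly.

**Proposition 7.1 (Edge probabilities remain hard).** *Let $f$ be known, Lipschitz, strictly positive and separated. If $d\ge1$ and $\rho\max f\le1/2$, then every estimator satisfies $\rho^{-2}\,\mathrm E(\hat p_{12}-p_{12})^2\ge c/d$.*

*Proof.* Reveal $\xi_2,\dots,\xi_n$, and put $t=c/\sqrt d$. For small $c$, the laws of $A$ under $\xi_1=x$ and $\xi_1=x+t$ are within total variation $1/2$, because their Kullback–Leibler divergence is at most $Cdt^2$. The two conditional risks therefore sum to at least $\frac14|f(x+t,\xi_2)-f(x,\xi_2)|^2$. Integrate over $x$ and $\xi_2$, and use separation. ∎

For analytic graphons, the threshold $n^{1/\alpha}$ is replaced by the connectivity scale. Fix $R>0$ and let $\Omega=\{z\in\mathbb C:\operatorname{dist}(z,[0,1])<R\}$. If $f$ extends holomorphically to $\Omega^2$, write $\|f\|_\Omega$ for its supremum there.

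**Theorem 7.2 (Threshold for analytic graphons).**

1. *If $d/\log n\to\infty$, there is an estimator with $\delta^2(\hat f,f)=O_P(n^{-1+o(1)})$, uniformly over $\kappa$-separated graphons with $\|f\|_\Omega\le M$.*
2. *Let $d/\log n\to0$, and let $f_0$ be as in Theorem 3.1. For all $\epsilon,a>0$ and all large $n$,*
$$\inf_{\hat f}\ \sup_{\|f-f_0\|_\Omega\le\epsilon}\Pr\{\delta^2(\hat f,f)\ge n^{-a}\}\ge\tfrac14 .$$

The proof is in Appendix E.

## 8. Conclusion

For separated graphons, locating the nodes and learning the generating function are problems of different difficulty. The first is limited by the degree of a single node. The second pools information across the network and benefits from every order of smoothness.

Our results require a one-dimensional latent space, smoothness above one, and separation. The estimator uses the constants of the class, and the constants in its error bound come partly from compactness and are not explicit. Adaptation and higher-dimensional latent spaces are not treated here.

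## Appendix A. Proof of Theorem 3.1 and its lemmas

Throughout the appendices we use the classical inequalities of Jackson, Bernstein and Nikolskii (DeVore and Lorentz, 1993). We also use the elementary bounds

$$\Lambda(at)\le a\Lambda(t)\quad(0<a\le1),\qquad \Lambda(t)\le t^2/d,\qquad 1+K^2/d\le e^{\Lambda(K)}\quad(K\ge1).\tag{A.1}$$

### A.1. Proof of the upper bound

The loss is bounded, so by passing to subsequences we may assume $\Delta\to\infty$. By Theorem 6.1, $\|\hat F-F\|_\infty<b$ with probability tending to one. On this event $0<F(\hat u(x))<1$ for all $x$, so $\hat u$ takes values in $I$.

Since $\hat u'\ge1/(2B)$, the image of Lebesgue measure under $\hat u$ has density at most $2B$. As $f$ is Lipschitz and $\hat F\circ\hat u=\varphi$,

$$\begin{aligned}\|\hat f-f\|&\le 2B\|\hat P-\tilde f\|_{L^2(I^2)}+C\|F\circ\hat u-\mathrm{id}\|\\&\le C\bigl(\|\hat P-\tilde f\|_{L^2(I^2)}+\|\hat F-F\|+b^{3/2}\bigr).\end{aligned}\tag{A.2}$$

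By Theorems 5.1 and 6.1, this is $O_P(K^{-\alpha})$. ∎

### A.2. Proof of the lower bound

We may decrease $\epsilon$. Let $f_0$ have degree $q$ in each variable, and let $\epsilon'$ be a small constant.

*Changing the latent distribution.* Let $K\ge4q$ be an integer and put $m=2K$. Fix a nonzero smooth function $\phi$ supported in $(0,1)$, and set

$$F_1(x)=x+t\sum_{j=0}^{m-1}c_j\phi(mx-j),\qquad 0<t\le\epsilon'm^{-\alpha}.$$

Requiring that the density $F_1'$ have the same first $K$ moments as the uniform density imposes $K$ homogeneous linear constraints on $(c_j)$. Take an extreme point of the set of solutions in $[-1,1]^m$. At least $m/2$ of its coordinates equal $\pm1$.

Let $v=F_1^{-1}$ and $f_1(x,y)=f_0(v(x),v(y))$. We have $\|F_1-\mathrm{id}\|_\alpha\le C\epsilon'$ and $v-\mathrm{id}=-(F_1-\mathrm{id})\circ v$. It follows that $\|f_1-f_0\|_\alpha\le C\epsilon'\le\epsilon$ and $\|v-\mathrm{id}\|\ge ct$.

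The matched moments give $\iint f_1=1$ and $\Gamma_{f_1}=\Gamma_{f_0}\circ v$, because all the integrands involved have degree at most $4q$. By Lemma A.1 and degree separation,

$$\delta(f_0,f_1)\ge c\|\Gamma_{f_1}-\Gamma_{f_0}\|\ge c\|v-\mathrm{id}\|.\tag{A.3}$$

The network generated by $f_1$ is the network generated by $f_0$ with latent density $F_1'$. Whenever the two laws are within total variation $1/2$, every estimator errs by at least $\delta(f_0,f_1)/2$ with probability at least $1/4$ under one of them.

*The term $1/n$.* Take $K=4q$ and $t=\epsilon'n^{-1/2}$. The two latent densities have chi-squared divergence at most $C\epsilon'^2/n$. Hence even the latent samples are within total variation $1/2$, and we obtain the bound $c/n$.

*The second term when $\ell$ is large.* Put $\epsilon_1=\min(\alpha-1,1)/(100\pi\alpha)$, and suppose $\ell\ge\epsilon_1\log n$. Take $K=\lceil C_1(1+\Delta)\rceil$ and $t=\epsilon'm^{-\alpha}$. By (A.1), $\Lambda(K)\ge C_1\ell$. For large $C_1$, Lemma A.2 shows that the total variation tends to zero. This gives the bound $c(1+\Delta)^{-2\alpha}$.

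*The second term when $\ell$ is small.* Suppose $\ell<\epsilon_1\log n$, so that $d\ge n^{1/(2\alpha)}$ for large $n$. For a small constant $c_1\le1$, put $K=\lceil(d\ell/c_1)^{1/2}\rceil$. Define

$$\psi^+(z)=e^{2\pi\mathrm iKz}\Bigl(\frac1K\sum_{m=0}^{K-1}e^{2\pi\mathrm imz}\Bigr)^2,\qquad \psi_k^+=\psi^+(\cdot-k/K),\qquad \psi_k=\operatorname{Re}\psi_k^+ .$$

For real arguments and $0\le k,k'<K$,

$$\sum_k|\psi_k^+|=1,\qquad \int_0^1|\psi_k^+|^2\le\frac1K,\qquad \int_0^1\psi_k=0,\qquad \psi_k(k'/K)=\mathbb 1\{k=k'\}.$$

Let $\mathcal I$ contain the pairs $(k,l)$ with $K/4\le k<K/2\le l\le3K/4$. For $\theta\in[0,1]^{\mathcal I}$, set

$$f_\theta=f_0+\epsilon'K^{-\alpha}\sum_{(k,l)\in\mathcal I}\theta_{kl}(\psi_k\otimes\psi_l+\psi_l\otimes\psi_k).\tag{A.4}$$

The perturbation has integral zero. It is a trigonometric polynomial of degree at most $3K$ in each variable, bounded by $2\epsilon'K^{-\alpha}$. By Bernstein's inequality its Hölder norm is at most $C\epsilon'$.

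Any trigonometric polynomial $h$ of this degree satisfies $\sum_{k,l}|h(k/K,l/K)|^2\le CK^2\|h\|^2$, by the discrete Parseval identity. With Lemma A.1, this gives

$$\delta^2(f_\theta,f_{\theta'})\ge cK^{-2\alpha-2}|\theta-\theta'|^2 .$$

By Lemma A.3, adjacent vertices of the cube give laws within total variation $C\epsilon'\le1/2$. Given an estimator, let $\hat\theta$ be the vertex minimizing $\delta(\hat f,f_{\hat\theta})$. By Assouad's lemma (Tsybakov, 2009), its expected Hamming error is at least $|\mathcal I|/4$ at some vertex. That error is then at least $|\mathcal I|/8$ with probability at least $1/8$. On this event

$$\delta^2(\hat f,f_\theta)\ge cK^{-2\alpha}\ge c\Delta^{-2\alpha},$$

since $\Delta^2\ge d\ell$. ∎

### A.3. Auxiliary lemmas needed for Theorem 3.1

**Lemma A.1.** *If $f,f'$ are sufficiently close to $f_0$ in $C^1$, then $\|\Gamma_f-\Gamma_{f'}\|\le C\|f-f'\|\le C\delta(f,f')$.*

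*Proof.* The first inequality holds for all uniformly bounded kernels, by the definition of $\Gamma_f$.

By Lemma B.2, there is a polynomial $G$ such that $u_f=G\circ\Gamma_f$ has derivative above $1/8$ for all $f$ near $f_0$. Fix a measure-preserving bijection $\sigma$, write $f^\sigma$ for the rearranged graphon, and put $\eta=\|f^\sigma-f'\|$. Since $\Gamma_{f^\sigma}=\Gamma_f\circ\sigma$, we have $\|u_f\circ\sigma-u_{f'}\|\le C\eta$.

Increasing rearrangement is a contraction in $L^2$, so also $\|u_f-u_{f'}\|\le C\eta$. Hence $\|\sigma-\mathrm{id}\|\le8\|u_f\circ\sigma-u_f\|\le C\eta$. As $f$ is Lipschitz, $\|f-f'\|\le\|f-f^\sigma\|+\eta\le C\eta$. ∎

**Lemma A.2.** *Suppose a density on $[0,1]$ is bounded by 2 and has the same first $K\ge1$ moments as the uniform density. Then the networks generated by $f_0$ under these two latent densities are within total variation $Cn^2e^{-c\Lambda(K)}$.*

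*Proof.* Change the law of one position at a time, conditioning on the others. The edges at a node with position $x$ have law $Q_x=\bigotimes_j\operatorname{Bernoulli}\{\rho f_0(x,\xi_j)\}$. Since the moments match, it suffices to approximate $x\mapsto Q_x$ by a polynomial of degree $K$, uniformly in $\ell^1$ norm, to within $Cne^{-c\Lambda(K)}$.

For real $p\in(0,1)$ and complex $p'$,

$$\frac{|p'|^2}{p}+\frac{|1-p'|^2}{1-p}=1+\frac{|p'-p|^2}{p(1-p)}.$$

Write $x=(1+\cos\vartheta)/2$, and let $z$ be the value obtained on replacing $\vartheta$ by $\vartheta\pm\mathrm i\tau$. Then $|f_0(z,y)-f_0(x,y)|\le C(e^{q\tau}-1)$. The identity above and the Cauchy–Schwarz inequality give

$$\|Q_z\|_{\ell^1}\le\exp\{Cd(e^{q\tau}-1)^2\}.$$

Shifting the contour in the formula for Fourier coefficients, we see that truncating the cosine series of $Q$ at order $K$ incurs an error of at most

$$2\tau^{-1}\exp\{-K\tau+Cd(e^{q\tau}-1)^2\}.$$

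Take $\tau=c\log(1+K/d)$ with $c\le1/(4q)$. Since $\log(1+y)\le y/\sqrt{1+y}$, we have $d(e^{q\tau}-1)^2\le c^2q^2\Lambda(K)$. For small $c$ the exponent is therefore at most $-c\Lambda(K)/2$. Finally, $\tau^{-1}\le Cn$. ∎

**Lemma A.3.** *In the family (A.4), the Fisher information in $A$ for each $\theta_{kl}$ is at most $C\epsilon'^2$, uniformly in $\theta$.*

*Proof.* Put $\tau=c_1K/d$, so that $\ell\le K\tau\le4\ell$. Since $K\ge n^{1/(4\alpha)}$, the choice of $\epsilon_1$ gives

$$e^{6\pi K\tau}\le K^{\min(\alpha-1,1)}.\tag{A.5}$$

The derivative of the marginal likelihood $p(A)$ with respect to $\theta_{kl}$ is

$$\epsilon'K^{-\alpha}\operatorname{Re}\sum_i\int\psi_k^+(\xi_i)\sum_{j\ne i}\rho\,\psi_l(\xi_j)\,\frac{\partial p(A\mid\xi)}{\partial p_{ij}}\,d\xi .$$

The $i$th integrand is entire in $\xi_i$. Move that integral to the path $\gamma(x)=x+\mathrm i\tau\min\{1,8x,8(1-x)\}$, which has the same endpoints. The score then equals $\epsilon'K^{-\alpha}\operatorname{Re}\mathrm E(\sum_iY_i\mid A)$, where

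$$Y_i=\gamma'(\xi_i)\,\psi_k^+(\gamma(\xi_i))\sum_{j\ne i}\rho\,\psi_l(\xi_j)\zeta_{ij}\prod_{j'\ne i,j}(1+e_{ij'}\zeta_{ij'}),$$

$$\zeta_{ij}=\frac{A_{ij}-p_{ij}}{p_{ij}(1-p_{ij})},\qquad e_{ij}=\rho\{f_\theta(\gamma(\xi_i),\xi_j)-f_\theta(\xi_i,\xi_j)\}.$$

Given $\xi$, the $\zeta_{ij}$ for $i<j$ are independent and centred, with variances $v_{ij}\le C/\rho$. By Bernstein's inequality and (A.5),

$$|e_{ij}|\le C\rho\tau(1+K^{1-\alpha}e^{6\pi K\tau})\le C\rho\tau .$$

Thus $s_i=\sum_j|e_{ij}|^2v_{ij}\le Cd\tau^2$. Expanding the square shows that the sum over $j$ in $Y_i$ has conditional second moment at most

$$e^{s_i}(1+s_i)\sum_j\rho^2\psi_l(\xi_j)^2v_{ij}.$$

All frequencies of $\psi_k^+$ are at least $K$. Its squared modulus therefore integrates to at most $e^{-4\pi K\tau}/K$ on the horizontal part of the path. On the other two parts, $|\psi_k^+|\le CK^{-2}$. Using (A.5) and taking $c_1$ small,

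$$\mathrm E|Y_i|^2\le CdK^{-2}\exp(-4\pi K\tau+Cd\tau^2)\le CdK^{-2}e^{-\ell}.$$

Given $\xi$, each $Y_i$ is centred, and $Y_i$ and $Y_j$ share only the edge $A_{ij}$. Their covariance equals that of their conditional expectations given this edge. Bessel's inequality gives $\sum_j\mathrm E|\mathrm E(Y_i\mid\xi,A_{ij})|^2\le\mathrm E|Y_i|^2$. Hence $\mathrm E|\sum_iY_i|^2\le2\sum_i\mathrm E|Y_i|^2$.

Since $K^2\ge d$, the information is at most

$$C\epsilon'^2\,ndK^{-2\alpha-2}e^{-\ell}\le C\epsilon'^2\,nd^{-\alpha}e^{-\ell}\le C\epsilon'^2 .\qquad∎$$

## Appendix B. Proof of Theorem 4.1 and lemmas

### B.1. Proof of Theorem 4.1

We first verify (4.2), and show that with probability tending to one

$$|\Phi(x)-\Phi(x')|\ge c|x-x'|\qquad\text{for all }x,x'.\tag{B.1}$$

*Case (b).* The entries of $w(y)$ are $\{N^{-1}\sum_{i\in V}f(y,\xi_i)\}^m+O(1/N)$. They are bounded, and converge in probability to $g(y)^m$, uniformly in $y$. Hence $\Phi\to\Gamma_f$ in $C^1$, which gives (B.1). Counting the overlaps of two $m$-tuples bounds the second moment of the $m$th entry of $W_j$ by $C\sum_{k=0}^m d^{-k}$. This proves (4.2).

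*Case (a).* For a function $h$, let $\mathbf s(h)=N^{-1/2}(h(\xi_i))_{i\in V}$. Then $w(y)=O^{\mathsf T}\mathbf s(f(y,\cdot))$, so $|w|\le M$. The conditional second moment of $W_j$ is at most $M^2+JM/(N\rho)$, which proves (4.2).

We use Theorem 2.1 and Remark 2.2 of Le, Levina and Vershynin (2017) in the following form. Suppose a graph on $N$ nodes has independent edges with probabilities at most $D/N$, where $D\ge1$. After deleting the edges at nodes of degree above $2D$, its adjacency matrix is within $C\sqrt D$ of the original expectation in operator norm, with probability tending to one.

Let $\mathbf T=N^{-1}(f(\xi_i,\xi_{i'}))_{i,i'\in V}$. Its $(J+1)$th singular value is at most $M/\sqrt J$. By the cited result and Weyl's inequality,

$$\|\mathbf T-OO^{\mathsf T}\mathbf T\|_{\rm op}\le M/\sqrt J+C/\sqrt d+o(1).$$

For $x\ne x'$, put $h=\{f(x,\cdot)-f(x',\cdot)\}/(x-x')$. Since $\alpha>1$, these functions are uniformly bounded and equicontinuous. By the Glivenko–Cantelli theorem, uniformly in $x,x'$,

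$$|\mathbf s(Th)-\mathbf T\mathbf s(h)|=o_P(1),\qquad |\mathbf s(Th)|=\|Th\|+o_P(1).$$

Consequently

$$\frac{|\Phi(x)-\Phi(x')|}{|x-x'|}=|O^{\mathsf T}\mathbf s(Th)|\ge\|Th\|-\frac{C}{\sqrt J}-\frac{C}{\sqrt d}-o_P(1).$$

The difference quotient of $Th$ between $x$ and $x'$ equals $\|h\|^2\ge\kappa^2$. The derivative of $Th$ has a fixed modulus of continuity, so it exceeds $\kappa^2/2$ on an interval of fixed length. Thus $\|Th\|\ge c$. Taking $J$ and $d_0$ large proves (B.1).

*Selecting $G$.* By (4.2) and (B.1), $\Phi$ lies in a fixed set $\mathcal K$ of the kind considered in Lemma B.2. For a fixed monomial $H$, estimate $\int H(\Phi(x))\,dx$ by $N^{-1}\sum_{i\in U}\mathcal U_iH$.

Given the positions and marks of the anchors, the summands are independent. Their conditional mean is obtained by replacing $X_{ij}$ with $f(x,\xi_j)W_j$ in (4.1) and integrating over $x$. Apply Lemma B.1 to the summands and to this mean. It shows that the mean-squared error is at most $C(1+1/d)^C/n$. This tends to zero, because $\log(1+1/d)\le\ell/\Delta=o(\log n)$.

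Now choose $\Psi\in\mathcal K$ whose moments of order at most $m_0$ are closest to the estimated ones, and select the polynomial that Lemma B.2 attaches to $\Psi$. ∎

### B.2. Auxiliary lemmas needed for Theorem 4.1

**Lemma B.1.** *Form $\mathcal U$ as in (4.1) from independent vectors $X_1,\dots,X_N$ with mean $\theta_0$ and $\mathrm E|X_j|^2\le\sigma^2$. If $H$ is a monomial of degree $m\ge1$ in $\theta-\theta_0$, then $\mathcal UH$ is centred and $\mathrm E(\mathcal UH)^2\le(m\sigma^2/N)^m$.*

*Proof.* Expanding the product shows that $\mathcal UH$ is given by (4.1) with $X_j-\theta_0$ in place of $X_j$. Products over different index sets are orthogonal. The second moment is therefore at most $m!\,\sigma^{2m}/(N)_m$, and $\binom Nm\ge(N/m)^m$. ∎

**Lemma B.2.** *Let $\mathcal K$ be the set of curves in $\mathbb R^J$ satisfying $\|\Phi\|_\alpha\le C$ and (B.1). Call a polynomial $G$ valid for $\Phi$ if $G\circ\Phi$ satisfies (4.3). There are a finite list of polynomials and an integer $m_0$ with the following property. For each $\Psi\in\mathcal K$, one member of the list is valid for every $\Phi\in\mathcal K$ whose moments of order at most $m_0$ are within $1/m_0$ of those of $\Psi$.*

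*Proof.* Each $\Phi\in\mathcal K$ is a $C^1$ embedding, so the function $\Phi(x)\mapsto x/4$ extends to a $C^1$ function on $\mathbb R^J$. Polynomial approximation in $C^1$ on a ball gives a valid $G$. Validity is open in $C^1$, and $\mathcal K$ is compact in $C^1$. Hence there is a finite list $G_1,\dots,G_p$ containing a valid polynomial for each $\Phi\in\mathcal K$.

Suppose no $m_0$ works. Taking limits along a subsequence gives $\Psi,\Phi_1,\dots,\Phi_p\in\mathcal K$, all with the same moments, such that $G_j$ is not valid for $\Phi_j$. These curves induce the same probability measure on $\mathbb R^J$. Hence $\Psi^{-1}\circ\Phi_j$ is a measure-preserving homeomorphism of $[0,1]$, and so is the identity or the reflection. Validity is invariant under reflection, so no $G_j$ is valid for $\Psi$. This is a contradiction. ∎

## Appendix C. Proof of Theorem 5.1 and lemmas

Define

$$Z_{ik}=L_i\{(\cdot-u_i)^k\},\qquad \mu_k=\frac1N\sum_{i\in U}Z_{ik}\,\delta_{u_i},$$

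where $\delta_s$ is a point mass, and define $\mu_l'$ likewise from $U'$. For $\gamma=(k,l)$, write $\mu_\gamma=\mu_k\otimes\mu_l'$. Taylor's formula gives the exact identities

$$L_iP=\sum_k\frac{Z_{ik}}{k!}P^{(k)}(u_i),\qquad (\hat\pi\otimes\hat\pi')h=\sum_\gamma\frac1{\gamma!}\mu_\gamma(\partial^\gamma h).\tag{C.1}$$

We use three norms. Let $\mathcal H$ be the Sobolev space on $I$ with

$$\|h\|_{\mathcal H}^2=\int_I(h^2+K^{-2}h'^2).$$

It satisfies $\|h\|_\infty\le C\sqrt K\|h\|_{\mathcal H}$. For a signed measure $\mu$ on $I$, let $\|\mu\|_{\rm b}$ be the norm of the bilinear form $(h_1,h_2)\mapsto\mu(h_1h_2)$ on $\mathcal H$. On $\mathcal P$, put $\|h\|_*^2=\|h\|_{L^2(I^2)}^2+[h,h]$.

Finally, let $\varepsilon=e^{C_*\Lambda(K)}n^{-1/2}$. Here $C_*\ge1$ is large enough to absorb the exponential factors below. It does not depend on $c_0$.

### C.1. Proof of Theorem 5.1

*Step 1: choice of $c_0$.* Take $c_0=1/(4C_*)$. Then $\varepsilon^2\le e^{\ell/2}/n$ by (A.1). We claim that

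$$\varepsilon\le CK^{-\alpha}.\tag{C.2}$$

If $(1+d)^\alpha\ge n$, then $\ell$ is bounded and $K^{2\alpha}\le n$, which suffices. Otherwise, the equation $\Lambda(\Delta)=\ell$ gives $\Delta\le C\ell\sqrt{1+d}$. Hence

$$e^{\ell/2}K^{2\alpha}\le Ce^{\ell/2}\ell^{2\alpha}(1+d)^\alpha\le Ce^{\ell}(1+d)^\alpha\le Cn.$$

*Step 2: the quadratic form.* Apply (C.1) to $h^2$ and expand by Leibniz's rule. The tensor product of two bilinear forms on Hilbert spaces has norm equal to the product of their norms. By Lemma C.3,

$$|\mu_\gamma(\partial^\gamma(h^2))|\le C(CK)^{k+l}\|\mu_k\|_{\rm b}\|\mu_l'\|_{\rm b}\|h\|_*^2 .$$

For $\gamma=0$, write $\mu_0\otimes\mu_0'-\pi\otimes\pi=(\mu_0-\pi)\otimes\mu_0'+\pi\otimes(\mu_0'-\pi)$. Summing with Lemmas C.1 and C.2, we obtain

$$\sup_{\|h\|_*\le1}\bigl|(\hat\pi\otimes\hat\pi'-\pi\otimes\pi)(h^2)\bigr|=O_P(K\varepsilon)=O_P(K^{1-\alpha})=o_P(1).$$

Thus, with probability tending to one,

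$$(\hat\pi\otimes\hat\pi')(h^2)+[h,h]\ge c\|h\|_*^2\qquad\text{for all }h\in\mathcal P.\tag{C.3}$$

In particular, (5.2) has a unique solution.

*Step 3: the residual.* Let $P^*$ be the polynomial of Lemma C.3. Write $\hat\lambda(h)-(\hat\pi\otimes\hat\pi')(P^*h)=E_1(h)+E_2(h)$, where

$$E_1(h)=\frac1{N^2\rho}\sum_{i\in U,\,j\in U'}(A_{ij}-p_{ij})(L_i\otimes L_j)h,$$

$$E_2(h)=\sum_\gamma\frac1{\gamma!}\mu_\gamma\bigl\{\tilde f\,\partial^\gamma h-\partial^\gamma(P^*h)\bigr\}.$$

We bound the norms of these functionals dual to $\|\cdot\|_*$.

By (C.1) and Lemma C.3, $|(L_i\otimes L_j)h|\le CKR_iR_j\|h\|_*$, where $R_i=\sum_{k\le K}(CK)^k|Z_{ik}|/k!$. The variables $R_i$ and $R_j$ are independent, and $\mathrm ER_i^2\le Ce^{C\Lambda(K)}$ by Lemma C.1. Given all positions and all other edges, the variables $A_{ij}-p_{ij}$ in $E_1$ are independent and centred. The dual norm is a Hilbert norm, so by (A.1),

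$$\mathrm E\|E_1\|^2\le C\frac{K^2}{nd}e^{C\Lambda(K)}\le C\varepsilon^2 .$$

For $E_2$, Leibniz's rule gives

$$\tilde f\,\partial^\gamma h-\partial^\gamma(P^*h)=\sum_{\beta\le\gamma}\binom\gamma\beta e_\beta\,\partial^{\gamma-\beta}h,$$

with $e_0=\tilde f-P^*$ and $e_\beta=-\partial^\beta P^*$ for $\beta\ne0$. By Lemma C.3, $\|e_0\|_\infty\le CK^{-\alpha}$, and $\|e_\beta\|_\infty\le C^{|\beta|+1}K^{|\beta|-1}$ for every $\beta$. Using part 2 of Lemma C.2 and treating $\gamma=0$ separately,

$$\mathrm E\|E_2\|\le CK^{-\alpha}+\frac CK\Bigl[\Bigl\{1+\sum_{k=1}^{2K}\frac{(CK)^k}{k!}y_k\Bigr\}^2-1\Bigr]\le C(K^{-\alpha}+\varepsilon).$$

*Step 4: conclusion.* Put $h=\hat P-P^*$ in (5.2). The left side of (C.3) then equals $E_1(h)+E_2(h)-[P^*,h]$. By Step 3, (C.2) and Lemma C.3, this is $O_P(K^{-\alpha})\|h\|_*$. Hence $\|h\|_*=O_P(K^{-\alpha})$, and adding the error of $P^*$ proves the theorem. ∎

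### C.2. Auxiliary lemmas needed for Theorem 5.1

These lemmas hold for every integer $1\le K\le\sqrt n$, once $n$ is large. Let $\bar Z_k(x)$ be the conditional expectation of $Z_{ik}$ given $\xi_i=x$ and the positions and marks of the anchors in $S$. Put $z_0=y_0=1$ and, for $k\ge1$,

$$z_k=(Ck/d)^{k/2}(1+k/d)^{Ck},\qquad y_k=z_k\{(K^2+d)/n\}^{1/2}.$$

**Lemma C.1.** *For $1\le k\le2K$, we have $\mathrm E(Z_{ik}^2\mid\xi_i)\le z_k^2$ and $\mathrm E\|\bar Z_k\|_\infty^2\le\rho z_k^2$. For each constant $C_1$, there is $C$ such that*

$$\sum_{k=0}^{2K}\frac{(C_1K)^k}{k!}z_k\le Ce^{C\Lambda(K)},\qquad \sum_{k=1}^{2K}\frac{(C_1K)^k}{k!}y_k\le CKe^{C\Lambda(K)}n^{-1/2}.$$

*Proof.* Expand $\{G(\theta)-u(x)\}^k$ in monomials of $\theta-\Phi(x)$. Their degrees $m$ lie between $k$ and $k\deg G$. The absolute values of the coefficients, and of their derivatives in $x$, sum to at most $C^k$. Apply Lemma B.1 with $\sigma^2=C(1+d^{-3})/\rho$. Since $m\sigma^2/N\le C(k/d)(1+k/d)^3$, the first bound follows.

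The function $\bar Z_k(x)$ is the same expression with $X_{ij}$ replaced by $f(x,\xi_j)W_j$. This multiplies the bound $\sigma^2$ by $C\rho$. Differentiating in $x$ either differentiates a coefficient, or replaces one centred factor by a coordinate of $\partial_xf(x,\xi_j)W_j-\Phi'(x)$. The new factor is also centred and obeys the same moment bound. The proof of Lemma B.1 therefore bounds both $\mathrm E\bar Z_k(x)^2$ and $\mathrm E\bar Z_k'(x)^2$. The second claim follows from $\|\bar Z_k\|_\infty\le\int_0^1(|\bar Z_k|+|\bar Z_k'|)$, after increasing $C$.

For the sums, note that $(1+k/d)^{Ck}\le e^{C\Lambda(K)}$ and $k^k\le e^kk!$. With $t=CK/\sqrt d$, the Cauchy–Schwarz inequality gives

$$\sum_{k=1}^{2K}\frac{t^k}{\sqrt{k!}}\le t\sqrt2\,\Bigl\{\sum_{k=0}^{2K}\frac{(2t^2)^k}{k!}\Bigr\}^{1/2}\le t\sqrt2\,(1+et^2/K)^{K}\le Cte^{C\Lambda(K)}.$$

The middle step uses $\binom mk\ge m^k/(e^kk!)$. Hence

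$$\sum_{k=1}^{2K}\frac{(C_1K)^k}{k!}z_k\le CKd^{-1/2}e^{C\Lambda(K)},$$

and both claims follow from (A.1). ∎

**Lemma C.2.**

1. *We have $\|\pi\|_{\rm b}\le C$ and $\mathrm E\|\mu_0-\pi\|_{\rm b}\le CK/\sqrt n$. For $1\le k\le2K$, $\mathrm E\|\mu_k\|_{\rm b}\le Cy_k$.*
2. *Let $e$ be a fixed bounded function on $I^2$, and let $\gamma=(k,l)$ with $0\le k,l\le2K$. The norm of $h\mapsto\mu_\gamma(eh)$ on $\mathcal H\otimes\mathcal H$ has second moment at most $C\|e\|_\infty^2y_k^2y_l^2$.*

*Proof.* Given the anchors, $\mu_k$ is an average of $N$ independent elements of the dual space $\mathcal H^*$. Its conditional mean $\bar\mu_k$ has a density bounded by $C\|\bar Z_k\|_\infty$, which also bounds $\|\bar\mu_k\|_{\rm b}$. Since $\|\delta_s\|_{\mathcal H^*}^2\le CK$,

$$\mathrm E\|\mu_k-\bar\mu_k\|_{\mathcal H^*}^2\le CKz_k^2/N.$$

Also $\|h_1h_2\|_{\mathcal H}\le C\sqrt K\|h_1\|_{\mathcal H}\|h_2\|_{\mathcal H}$, so $\|\cdot\|_{\rm b}\le C\sqrt K\|\cdot\|_{\mathcal H^*}$. Part 1 follows from Lemma C.1, as $\bar\mu_0=\pi$ and $\rho=d/n$.

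The functional in part 2 is $N^{-2}\sum_{i,j}Z_{ik}Z_{jl}\,e(u_i,u_j)\,\delta_{u_i}\otimes\delta_{u_j}$. Expand its squared norm, conditioning on both anchor sets. If the two indices in $U$ coincide, they contribute a factor of at most $CKZ_{ik}^2$. If they differ, averaging over them replaces the point masses by bounded densities, and they contribute at most $C\|\bar Z_k\|_\infty^2$. The same holds in $U'$, which is independent of $U$. The second moment is therefore at most

$$C\|e\|_\infty^2\bigl(Kz_k^2/N+\mathrm E\|\bar Z_k\|_\infty^2\bigr)\bigl(Kz_l^2/N+\mathrm E\|\bar Z_l\|_\infty^2\bigr),$$

which gives the claim. ∎

**Lemma C.3.** *Every univariate polynomial $H$ of degree at most $K$ satisfies*

$$\|H^{(k)}\|_{L^2(I)}\le(3K)^k\|H\|_{L^2[-1,1]}.\tag{C.4}$$

*Every $h\in\mathcal P$ satisfies $\|\partial^\gamma h\|_{\mathcal H\otimes\mathcal H}\le C(CK)^{|\gamma|}\|h\|_*$. There is $P^*\in\mathcal P$ such that $[P^*,P^*]\le CK^{-2\alpha}$ and, on $I^2$,*

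$$|P^*-\tilde f|\le CK^{-\alpha},\qquad |\partial^\gamma P^*|\le C^{|\gamma|}K^{|\gamma|-1}\quad(\gamma\ne0).$$

*Proof.* If $c_j$ are the orthonormal Legendre coefficients of $H$, then

$$\int_{-1}^1(1-s^2)^k|H^{(k)}(s)|^2\,ds=\sum_{j\ge k}c_j^2\frac{(j+k)!}{(j-k)!}\le(K+1)^{2k}\sum_jc_j^2 .$$

Since $I\subset[-\frac12,\frac12]$, this proves (C.4).

For the second claim it suffices to bound $\|\partial^\gamma h\|_{L^2(I^2)}$ in the stated way for all $\gamma$. When $|\gamma|\le\nu$, use the interpolation inequality (Adams and Fournier, 2003, Chapter 5)

$$K^{-|\gamma|}\|\partial^\gamma h\|_{L^2(I^2)}\le C\|h\|_{L^2(I^2)}+CK^{-\nu}\sum_{|\beta|=\nu}\|\partial^\beta h\|_{L^2(I^2)} .$$

When $|\gamma|>\nu$, apply (C.4) in each variable to a derivative of order $\nu$.

Extend $\tilde f|_{I^2}$ to $[-2,2]^2$ with bounded Hölder norm. By Jackson's theorem, there are polynomials $P_j$ of degree at most $2^j$ in each variable with uniform error $C2^{-j\alpha}$. Let $P^*=P_j$ for the largest $j$ with $2^j\le K$.

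On $[-1,1]^2$, Bernstein's interior inequality gives $|\partial^\gamma(P_j-P_{j-1})|\le C(C2^j)^{|\gamma|}2^{-j\alpha}$. Sum over $j$. The derivative bound follows because $\alpha>1$, and the penalty bound because $\nu>\alpha$. ∎

## Appendix D. Proof of Theorem 6.1 and its lemma

### D.1. Proof of Theorem 6.1

Let $F_N$ be the empirical distribution function of $(u_i)_{i\in U}$. By (C.1), for $\deg H\le K$,

$$\langle\check F-F,H\rangle=\langle F_N-F,H\rangle-\sum_{k=1}^{K+1}\frac1{k!}\mu_k(H^{(k-1)}).$$

We have $\mathrm E\|F_N-F\|^2\le C/n$. By (C.4), $|\mu_k(H^{(k-1)})|\le C(3K)^{k-1}\|\mu_k\|_{\rm b}\|H\|$. Lemmas C.1 and C.2 now give, for any $1\le K\le\sqrt n$,

$$\|\check F-\Pi F\|=O_P(\varepsilon),\qquad\text{and hence}\qquad \|\Pi(\hat F-F)\|=O_P(\varepsilon).\tag{D.1}$$

The theorem follows from (C.2) and Lemma D.1, since $2\alpha/(2\alpha+1)>2/3$. ∎

### D.2. Auxiliary lemma needed for Theorem 6.1

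**Lemma D.1.** *If $F_1,F_2\in\mathcal C$ and $D=F_1-F_2$, then*

$$\|D\|_\infty\le C\|D\|^{2\alpha/(2\alpha+1)},\qquad \|D\|\le C(\|\Pi D\|+K^{-\alpha}).$$

*Proof.* Put $\eta=\|D\|_\infty$. For the first claim we may assume that $\|D\|$ is small. Then $\eta$ is small too, because $D$ is $2B$-Lipschitz.

The lower bound on the densities shows that corresponding endpoints of the two supports differ by at most $B\eta$. Their intersection $I_0$ thus has length at least $1/(2B)$. Outside $I_0$, the function $D$ vanishes except on two intervals of length at most $B\eta$. On each of these, $|D|$ is largest at the endpoint shared with $I_0$. Hence $\eta=\sup_{I_0}|D|$.

On a subinterval of $I_0$ of length $t$, the function $D$ is within $Ct^\alpha$ of a polynomial of fixed degree. Therefore $\eta\le C(t^{-1/2}\|D\|+t^\alpha)$, and optimizing $t$ proves the first claim. Since $\alpha>1$, it also follows that

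$$\int_{I_0^c}D^2\le2B\eta^3=o(\|D\|^2)\qquad\text{as }\|D\|\to0.\tag{D.2}$$

For the second claim we may assume that $K$ is large. Jackson's theorem gives $\|D-\Pi D\|\le C_1/K$. This proves the claim if $\|D\|\ge2C_1/K$.

Otherwise $\|D\|$ is small and (D.2) applies. Extend $D|_{I_0}$ to $\tilde D$ on $[-1,1]$ by higher-order reflection and a smooth cutoff, so that $\|\tilde D\|\le C\|D\|$ and $\|\tilde D\|_\alpha\le C$. By (D.2) and Jackson's theorem,

$$\tfrac12\|D\|^2\le\langle D,\tilde D\rangle=\langle\Pi D,\tilde D\rangle+\langle D,\tilde D-\Pi\tilde D\rangle\le C\|D\|(\|\Pi D\|+K^{-\alpha}).\qquad∎$$

## Appendix E. Proof of Theorem 7.2

### E.1. The upper bound

The class has bounded Hölder norm of order 3, so Theorem 4.1 applies with $\alpha=3$. By (4.2) and (4.3), the functions $F|_I$ and $\tilde f|_{I^2}$ extend holomorphically to neighbourhoods of fixed radius, with a fixed bound. Restrict $\mathcal C$ to functions having such an extension from their support.

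Let $K_0=\lceil C_2\log n\rceil$. For large $C_2$, Bernstein's theorem gives polynomial approximations of degree $K_0$ to these functions with uniform error at most $1/(2n)$. Choose $\omega\to\infty$ with $\omega\le\log n$ and $\omega^3\le d/\log n$, and put $K=\lceil\omega\log n\rceil$. Then $\Lambda(K)=o(\log n)$, so $\varepsilon=n^{-1/2+o(1)}$.

We compute $\hat P$ with degree $K_0$ and no penalty, compute $\hat F$ with degree $K$, and use $b=n^{-1/3}$ in (6.1). We need the Bernstein–Walsh inequality: if $\deg H\le m$ and the interval $I_0$ has length bounded below, then

$$|H(z)|\le\exp\{Cm\operatorname{dist}(z,I_0)^{1/2}\}\sup_{I_0}|H|.\tag{E.1}$$

*The regression.* Let $h$ have degree at most $2K_0$ in each variable, with $|h|\le1$ on $I^2$. Cauchy's estimate with radius $1/\omega$, together with (E.1), gives $|\partial^\gamma h|/\gamma!\le\omega^{|\gamma|}n^{o(1)}$ on $I^2$. For $k\le2K_0$ we have $z_k\le(CK_0/d)^{k/2}$. Hence

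$$\sum_{k=0}^{2K_0}\omega^kz_k\le2,\qquad \sum_{k=1}^{2K_0}\omega^ky_k\le n^{-1/2+o(1)}.$$

Expand $(\hat\pi\otimes\hat\pi')h$ and $\hat\lambda(h)-E_1(h)$ by (C.1). By part 2 of Lemma C.2, the terms with $\gamma\ne0$ have total root mean square at most $n^{-1/2+o(1)}$. The terms with $\gamma=0$ are bounded two-sample averages, with variance $O(1/n)$. The variance of $E_1(h)$ is at most $n^{o(1)}/(nd)$. The two statistics therefore estimate $(\pi\otimes\pi)h$ and $(\pi\otimes\pi)(\tilde fh)$ with root-mean-square error at most $n^{-1/2+o(1)}$.

Write the normal equations in a basis that is orthonormal for $\pi\otimes\pi$. The dimension is polylogarithmic in $n$, and by Nikolskii's inequality so are the suprema of the basis functions on $I^2$. The matrix of the system is thus within $O_P(n^{-1/2+o(1)})$ of the identity. Its right side is equally close to the coefficient vector of $\tilde f$. It follows that

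$$\|\hat P-\tilde f\|_{L^2(I^2)}=O_P(n^{-1/2+o(1)}).$$

*The distribution function.* Let $D=\hat F-F$, and define $\eta$ and $I_0$ as in Lemma D.1. By (D.1) and that lemma, $\|D\|\le CK^{-3}$ with probability tending to one. We may assume $\|D\|\ge1/n$.

Choose $H$ of degree $K_0$ with $|H-D|\le1/n$ on $I_0$. Nikolskii's inequality gives $\eta\le CK_0\|D\|\le CK_0^{-2}$. By (E.1), $|H|\le C\eta$ on the whole support of $D$.

Put $\tau=\omega^{-1/3}$. Let $\chi$ be the Bernstein polynomial of degree $K-K_0$, on $[-1,1]$, of the indicator of the $\tau/2$-neighbourhood of $I_0$. Then $0\le\chi\le1$. By Hoeffding's inequality, $\chi\ge1/2$ on $I_0$, and $\chi\le2e^{-cK\tau^2}$ at distance at least $\tau$ from $I_0$.

Since $K\tau^2/K_0\to\infty$ and $K_0\sqrt\tau=o(\log n)$, inequality (E.1) gives $\|\chi H\|\le n^{o(1)}\|D\|$. As $\deg(\chi H)\le K$,

$$\tfrac12\int_{I_0}D^2-\frac{\|D\|}n-C\eta^3\le\langle D,\chi H\rangle\le n^{o(1)}\|\Pi D\|\,\|D\|.$$

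By (D.1) and (D.2), $\|D\|=O_P(n^{-1/2+o(1)})$. The same bound holds for $\eta$, so $\eta<b$ with probability tending to one. Inequality (A.2) completes the proof. ∎

### E.2. The lower bound

For a large constant $C_1$, let $K$ be the least integer with $K\ge4q$ and $\Lambda(K)\ge C_1\log n$. Since $d=o(\log n)$, we have $K=o(\log n)$.

Repeat the first construction of Section A.2 with the density $F_1'=1+e^{-C_3K}H$, where $H$ is the Legendre polynomial of degree $K+1$ on $[0,1]$. Its first $K$ moments are those of the uniform density.

On any fixed complex disc, $|H|\le e^{CK}$. For large $C_3$, the inverse $v=F_1^{-1}$ is therefore holomorphic on $\Omega$ and as close to the identity as we wish. Thus $\|f_1-f_0\|_\Omega\le\epsilon$.

By (A.3), $\delta(f_0,f_1)\ge e^{-CK}=n^{-o(1)}$. By Lemma A.2, the total variation between the two networks tends to zero. The two-point argument gives the claim. ∎

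## Appendix F. Proof of Proposition 2.1

Both conditions are open because the difference quotients defining them depend continuously, and uniformly in $(x,x')$, on $f\in C^1$.

For density, first approximate $f$ by a strictly positive polynomial graphon with nonconstant $g$. Then $1,g,g^2,g^3$ are linearly independent. Choose polynomials $\psi_1,\psi_2,\psi_3$ with $\langle\psi_a,g^m\rangle=\mathbb 1\{a=m\}$ for $0\le m\le3$.

Write $\phi[x,x']$ for a divided difference, equal to $\phi'(x)$ when $x=x'$. This functional is unbounded in $L^2$, so it is nonzero at some polynomial orthogonal to $1,g,g^2,g^3$. By compactness of $[0,1]^2$, there is a finite-dimensional space $\mathcal S$ of such polynomials on which none of these functionals vanishes identically.

For $\phi\in\mathcal S^3$, add $\sum_{a=1}^3(\phi_a\otimes\psi_a+\psi_a\otimes\phi_a)$ to $f$. This leaves $g$ unchanged and replaces $T(g^a)$ by $T(g^a)+\phi_a$. For each $(x,x')$, the vanishing of all three divided differences confines $\phi$ to an affine subspace of codimension three. The union of these subspaces over the two parameters $(x,x')$ is semialgebraic of positive codimension. Hence arbitrarily small $\phi$ avoid it. For such $\phi$, the perturbed graphon is degree-separated, by compactness. ∎

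## References

Abbe, E., Li, S. and Sly, A. (2023). Learning sparse graphons and the generalized Kesten–Stigum threshold. *Ann. Statist.* **51**. arXiv:2006.07695.

Adams, R. A. and Fournier, J. J. F. (2003). *Sobolev Spaces*, 2nd ed. Academic Press.

Bickel, P. J. and Chen, A. (2009). A nonparametric view of network models and Newman–Girvan and other modularities. *Proc. Natl. Acad. Sci. USA* **106** 21068–21073.

Bickel, P. J., Chen, A. and Levina, E. (2011). The method of moments and degree distributions for network models. *Ann. Statist.* **39** 2280–2301.

Chan, S. H. and Airoldi, E. M. (2014). A consistent histogram estimator for exchangeable graph models. *Proc. ICML*.

DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*. Springer.

Fan, J. and Truong, Y. K. (1993). Nonparametric regression with errors in variables. *Ann. Statist.* **21** 1900–1925.

Gao, C., Lu, Y. and Zhou, H. H. (2015). Rate-optimal graphon estimation. *Ann. Statist.* **43** 2624–2652.

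Giraud, C., Issartel, Y. and Verzelen, N. (2023). Localization in 1D non-parametric latent space models from pairwise affinities. *Electron. J. Stat.* **17**.

Janssen, J., Lin, N. and Smith, A. (2026). Convergence rates of ordering, testing and estimation procedures for graphons with fast boundary decay rates. arXiv:2605.27172.

Klopp, O., Tsybakov, A. B. and Verzelen, N. (2017). Oracle inequalities for network models and sparse graphon estimation. *Ann. Statist.* **45** 316–354.

Le, C. M., Levina, E. and Vershynin, R. (2017). Concentration and regularization of random graphs. *Random Structures Algorithms* **51** 538–561.

Nakamura, T. (1990). Corrected score function for errors-in-variables models: Methodology and application to generalized linear models. *Biometrika* **77** 127–137.

Sogan, R. B. and Rebafka, T. (2026). Beyond degree: Rooted motif signatures for latent position identifiability in graphon models. arXiv:2607.01358.

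Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods* **18** 4335–4358.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Vinayak, R. K., Kong, W., Valiant, G. and Kakade, S. (2019). Maximum likelihood estimation for learning populations of parameters. *Proc. ICML*.

Wolfe, P. J. and Olhede, S. C. (2013). Nonparametric graphon estimation. arXiv:1309.5936.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory* **62** 3702–3720.

Xu, J. (2018). Rates of convergence of spectral methods for graphon estimation. *Proc. ICML*. arXiv:1709.03183.
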